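\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\allowdisplaybreaks

\theoremstyle{remark}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of Geometric Ergodicity for Proximal Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsity inducing priors lead to non-differentiable posterior densities, for which standard gradient-based samplers are not designed. Proximal Hamiltonian Monte Carlo (p-HMC) handles such posteriors by smoothing the non-differentiable term inside the leapfrog integrator. Shukla, Vats, and Chi gave conditions under which p-HMC is geometrically ergodic. Their proof rests on an earlier analysis of multi-step leapfrog trajectories in the tails of the target. We give a short proof that needs no such analysis. The accept-reject step alone prevents the inverse square root of the target density from growing in expectation by more than a fixed factor, however many leapfrog steps are taken. In the tails, a one-step move shrinks the same function by an arbitrarily large factor. Jensen's inequality turns these two facts into a drift condition, and Harris' theorem completes the argument. The proof removes a moment assumption on the number of leapfrog steps and yields an explicit step size threshold that does not depend on that number. An example with an $\ell_1$-norm prior shows that the threshold cannot be raised.
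\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{ayesian} methods for recovering sparse signals and low-rank matrices commonly use priors that are not differentiable. Posterior means and credible intervals for these models are computed by Markov chain Monte Carlo (MCMC). The usual error estimates for such computations rely on a central limit theorem, which is most often justified by showing that the Markov chain is geometrically ergodic \cite{meyn}.

Proximal MCMC methods bring gradient information to non-differentiable targets through the Moreau-Yosida (MY) envelope. This was done for the Metropolis-adjusted Langevin algorithm (MALA) in \cite{pereyra} and for Hamiltonian Monte Carlo (HMC) in \cite{chaari}. Shukla, Vats, and Chi \cite{shukla} study proximal HMC (p-HMC), in which only the non-smooth part of the potential is replaced by its envelope. Their main theorem gives conditions for geometric ergodicity when the number of leapfrog steps $L$ is random and equals one with positive probability.

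The proof in \cite{shukla} verifies the hypotheses of two theorems of Livingstone, Betancourt, Byrne, and Girolami \cite[Theorems 5.3 and 5.4]{livingstone}, and most of the work lies in those theorems. They extend the analysis of MALA in \cite{rtlangevin} and use the Lyapunov function $e^{s\|x\|}$. This choice requires showing, for each $L$, that an entire leapfrog trajectory ends closer to the origin than it began, with separate estimates for moderate and large momenta. Trajectory estimates are also central to \cite{dms}, which treats smooth targets and allows a fixed $L$. Another known approach lets a mixture of reversible kernels inherit geometric ergodicity from one component \cite{lee}, and \cite{brofos} applies it to variants of HMC mixed with a Langevin kernel. That approach needs a convergence theorem for the Langevin kernel together with the spectral characterization of geometric ergodicity \cite{rr97}. The characterization covers almost every starting point, whereas the theorem of \cite{shukla} concerns every starting point.

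In this paper, we obtain a drift condition directly by measuring the state through its potential energy $U$. The acceptance probability already penalizes any gain in potential energy that exceeds the initial kinetic energy, and the initial kinetic energy has the same distribution at every state. It therefore does not matter where a long trajectory ends.

Several ingredients have precedents. The function $e^{U/2}$ is the classical Lyapunov function for random walk Metropolis \cite{rtmetropolis}, and exponentials of the potential have been used for MALA \cite{bourabee}. Taking a small negative power of the density, so that the unhelpful components of a mixture do little harm, is a device from the study of random-scan Metropolis samplers \cite{rr98,fort}. Our observation is that the kinetic energy makes this device available for HMC, uniformly in $L$.

\noindent\textbf{Contributions.}
\begin{itemize}
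\item We prove the theorem of \cite{shukla} by examining a single leapfrog step. The only convergence result we invoke is Harris' drift and minorization theorem, which also underlies the earlier proof.
\item We use fewer hypotheses. The moment condition on $L$ and the assumption that the chain is ergodic are dropped, and the acceptance condition is needed only for $L=1$.
\item The proof in \cite{shukla} requires the step size to lie below an unspecified threshold, although its theorem statement omits this. We give an explicit threshold that is at least as large, and we show that the statement is false without one.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:phmc} describes the sampler. Section~\ref{sec:properties} states the theorem and works through an example. Section~\ref{sec:conclusion} concludes, and the proof is in the appendix.

\section{Preliminaries}\label{sec:prelim}

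\subsection{Bayesian models}

The target is a probability density $\pi(x)\propto e^{-U(x)}$ on $\Real^d$, and we write $\pi$ for the corresponding distribution as well. As in \cite{shukla}, the potential has the form $U=f+g$, where
\begin{enumerate}
\item $f:\Real^d\to\Real$ has a Lipschitz gradient and need not be convex,
\item $g:\Real^d\to\Real\cup\{\infty\}$ is proper, convex, and lower-semicontinuous.
\end{enumerate}
The state space is $\X=\{x:U(x)<\infty\}$, the set of states from which Metropolis ratios are defined. It is all of $\Real^d$ when $g$ is finite. For a Markov kernel $P$, a measure $\nu$, and a function $V\ge0$, we write $PV(x)=\int V(y)P(x,dy)$ and $\nu(V)=\int V\,d\nu$.

\subsection{Proximal methods in MCMC}

\begin{definition}
For $\lambda_g>0$, the MY-envelope of $g$ is
\[
g^{\lambda_g}(x)=\inf_{y\in\Real^d}\Big\{g(y)+\frac{1}{2\lambda_g}\|y-x\|^2\Big\}.
\]
\end{definition}

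Taking $y=x$ shows that $g^{\lambda_g}\le g$. The envelope is finite, convex, and continuously differentiable \cite{rockafellar}. In particular its gradient is monotone, so
\begin{equation}\label{eq:monotone}
\langle\nabla g^{\lambda_g}(x),x\rangle\ge\langle\nabla g^{\lambda_g}(0),x\rangle\ge-\|\nabla g^{\lambda_g}(0)\|\,\|x\|.
\end{equation}
We denote the smoothed potential and its gradient by
\[
U^{\lambda_g}=f+g^{\lambda_g},\qquad F=\nabla U^{\lambda_g}.
\]

\section{Proximal Hamiltonian Monte Carlo}\label{sec:phmc}

As in the theorem of \cite{shukla}, the mass matrix is the identity, so the Hamiltonian is $H(x,p)=U(x)+\|p\|^2/2$. A leapfrog step of size $\varepsilon>0$ sends $(x_0,p_0)$ to $(x_\varepsilon,p_\varepsilon)$, where
\begin{align*}
p_{\varepsilon/2}&=p_0-\tfrac{\varepsilon}{2}F(x_0),\\
x_\varepsilon&=x_0+\varepsilon p_{\varepsilon/2},\\
p_\varepsilon&=p_{\varepsilon/2}-\tfrac{\varepsilon}{2}F(x_\varepsilon).
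\end{align*}
For $k\ge1$, let $P_k$ be the kernel of the following move from $x_0=x\in\X$. Draw $p_0\sim N(0,\mathbb{I}_d)$, take $k$ leapfrog steps to reach $(x_{k\varepsilon},p_{k\varepsilon})$, and move to $x_{k\varepsilon}$ with probability
\begin{equation}\label{eq:alpha}
\alpha_k=\min\big\{1,\,e^{H(x,p_0)-H(x_{k\varepsilon},p_{k\varepsilon})}\big\}.
\end{equation}
Otherwise, remain at $x$. Proposals outside $\X$ are always rejected. We write $r_k(x)=\E[1-\alpha_k]$ for the rejection probability, where $\E$ denotes expectation over $p_0$. At each iteration, p-HMC draws the number of steps $L$ independently from a fixed distribution $\mathcal L$ on the positive integers. Its kernel is
\[
P=\sum_{k\ge1}\Pr\nolimits_{\mathcal L}[L=k]\,P_k.
\]

A single step has a symmetric description. Setting $m(x)=x-\varepsilon^2F(x)/2$, the leapfrog equations give
\begin{equation}\label{eq:onestep}
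\varepsilon p_0=x_\varepsilon-m(x),\qquad \varepsilon p_\varepsilon=m(x_\varepsilon)-x.
\end{equation}
Thus $x_\varepsilon$ has the $N(m(x),\varepsilon^2\mathbb{I}_d)$ density, which we call $q(x,\cdot)$, and
\begin{equation}\label{eq:mala}
e^{H(x,p_0)-H(x_\varepsilon,p_\varepsilon)}=\frac{\pi(x_\varepsilon)\,q(x_\varepsilon,x)}{\pi(x)\,q(x,x_\varepsilon)}.
\end{equation}
That is, $P_1$ is the Metropolis-Hastings kernel with the Langevin proposal $q$.

\section{Properties of p-HMC}\label{sec:properties}

\subsection{Invariance}

The usual argument for HMC \cite{neal} applies. Each line of the leapfrog step is a shear, so it preserves Lebesgue measure by Fubini's theorem. The map $\Phi$ consisting of $k$ steps followed by a sign change of the momentum is therefore a measure-preserving involution. For $z=(x,p_0)$, the quantity
\[
e^{-H(z)}\alpha_k=\min\big\{e^{-H(z)},e^{-H(\Phi(z))}\big\}
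\]
is unchanged when $z$ is replaced by $\Phi(z)$. Hence every $P_k$ is reversible with respect to $\pi$, and $\pi$ is invariant for $P$.

\subsection{Geometric ergodicity}

\begin{definition}
The kernel $P$ is geometrically ergodic if there are a constant $\rho\in(0,1)$ and a function $V:\X\to(0,\infty)$ such that
\[
\|P^n(x,\cdot)-\pi\|_{\rm TV}\le V(x)\rho^n
\]
for every $x\in\X$ and every $n\ge1$.
\end{definition}

Convergence from every starting point implies irreducibility, aperiodicity, and Harris recurrence, so we do not list these separately.

\begin{assum}\label{ass:L}
The probability $w:=\Pr_{\mathcal L}[L=1]$ is positive.
\end{assum}

For $x\in\X$, define
\begin{align*}
R(x)&=\{y:\pi(y)q(y,x)<\pi(x)q(x,y)\},\\
I(x)&=\{y:\|y\|\le\|x\|\}.
\end{align*}
By \eqref{eq:mala}, a one-step proposal can be rejected only if it falls in $R(x)$. The tail conditions are those of \cite{shukla}.

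\begin{assum}\label{ass:tails}
The functions $f$ and $g$ satisfy
\begin{enumerate}[label=(\alph*)]
\item $\lim_{\|x\|\to\infty}\|\nabla f(x)\|=\infty$,
\item $\limsup_{\|x\|\to\infty}\dfrac{\|\nabla f(x)\|}{\|x\|}<\infty$,
\item $\liminf_{\|x\|\to\infty}\dfrac{\langle\nabla f(x),x\rangle}{\|\nabla f(x)\|\|x\|}>0$,
\item $\lim_{\|x\|\to\infty}\dfrac{\|\nabla g^{\lambda_g}(x)\|}{\|\nabla f(x)\|}<1$.
\end{enumerate}
\end{assum}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:L} and~\ref{ass:tails} hold. Then
\begin{equation}\label{eq:eps0}
\varepsilon_0:=2\left(\liminf_{\|x\|\to\infty}\frac{\langle F(x),x\rangle}{\|F(x)\|^2}\right)^{1/2}
\end{equation}
belongs to $(0,\infty]$. If $0<\varepsilon<\varepsilon_0$ and
\begin{equation}\label{eq:inward}
\lim_{\|x\|\to\infty,\;x\in\X}\ \int_{R(x)\cap I(x)}q(x,y)\,dy=0,
\end{equation}
then p-HMC is geometrically ergodic. More precisely, there are $s,\rho\in(0,1)$ and $C<\infty$ such that
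\[
\|P^n(x,\cdot)-\pi\|_{\rm TV}\le Ce^{sU(x)/2}\rho^n
\]
for every $x\in\X$ and $n\ge1$. Condition \eqref{eq:inward} is vacuous when $\X$ is bounded.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
Theorem~1 of \cite{shukla} also assumes that the chain is ergodic and that $\|x_{L\varepsilon}\|$ has an exponential moment under $\mathcal L$. It imposes \eqref{eq:inward} on the $L$-step proposal, a condition taken from \cite[Section~5.2]{livingstone}, where it is formulated for each fixed value of $L$. We use only the case $L=1$. Since $w>0$, it would also suffice for the $\mathcal L$-average of the corresponding integrals to tend to zero.
\end{remark}

\begin{remark}
The restriction $\varepsilon<\varepsilon_0$ loses nothing relative to \cite{shukla}. The proof there invokes \cite[Theorem~5.4]{livingstone}, quoted as Theorem~3 in \cite{shukla}, which holds for step sizes below some threshold. For $L=1$, the conclusion of that result implies $\|m(x)\|<\|x\|$ for all large $\|x\|$. This inequality says that $\varepsilon^2\|F(x)\|^2<4\langle F(x),x\rangle$, so that threshold is at most $\varepsilon_0$. Moreover, if $\|\nabla f(x)\|=o(\|x\|)$, then \eqref{eq:radial} below and part (d) give $\varepsilon_0=\infty$, and every step size is allowed.
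\end{remark}

\subsection{Example: The $\ell_1$-norm prior}

Let $f(x)=\|x\|^2/2$ and $g(x)=\|x\|_1$. Each coordinate of $\nabla g^{\lambda_g}$ lies in $[-1,1]$, so $F(x)=x+O(1)$. Thus Assumption~\ref{ass:tails} holds and $\varepsilon_0=2$ for every $\lambda_g$. Put $\kappa=1-\varepsilon^2/2$. For fixed $p_0$ and $\|x\|\to\infty$, \eqref{eq:onestep} gives $x_\varepsilon=\kappa x+O(1)$ and $\varepsilon p_\varepsilon=(\kappa^2-1)x+O(1)$. Since $1+(\kappa^2-1)/\varepsilon^2=\varepsilon^2/4$,
\[
H(x_\varepsilon,p_\varepsilon)-H(x,p_0)=\frac{\varepsilon^2}{8}(\kappa^2-1)\|x\|^2+O(\|x\|).
\]

If $\varepsilon<2$, then $|\kappa|<1$ and this difference tends to $-\infty$. Hence $\Pr[x_\varepsilon\in R(x)]\to0$, which gives \eqref{eq:inward}. So p-HMC is geometrically ergodic for every $\mathcal L$ with $w>0$, however heavy its tail.

If $\varepsilon>2$, then $|\kappa|>1$ and $\Pr[x_\varepsilon\in I(x)]\to0$, so \eqref{eq:inward} holds again. Take $L\equiv1$. The chain is ergodic, being a Metropolis-Hastings chain with positive continuous target and proposal densities \cite{tierney}. It therefore satisfies every hypothesis printed in \cite[Theorem~1]{shukla}. However, the energy difference now tends to $+\infty$, so $r_1(x)\to1$. As $\pi$ has no atoms,
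\[
\|P^n(x,\cdot)-\pi\|_{\rm TV}\ge P^n(x,\{x\})\ge r_1(x)^n,
\]
and no rate $\rho<1$ works for all $x$. A step size restriction is thus necessary, and the factor $2$ in \eqref{eq:eps0} cannot be increased.

\section{Conclusion}\label{sec:conclusion}

When p-HMC takes a single leapfrog step with positive probability, its geometric ergodicity can be established from that step alone. Longer trajectories are controlled by the accept-reject rule, through a bound that uses no property of the integrator. This shortens the proof of the theorem of \cite{shukla}, weakens its hypotheses, and makes the admissible step sizes explicit. The argument is qualitative and does not measure the gain in mixing that longer trajectories may bring.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use Harris' theorem in the following form, which is \cite[Theorem~1.2]{hairer} applied to bounded test functions.

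\begin{theorem}[\cite{hairer}]\label{thm:harris}
Let $P$ be a Markov kernel on a measurable space $\X$ with invariant distribution $\pi$, and let $V:\X\to[1,\infty)$ be measurable. Suppose that
\begin{enumerate}[label=\roman*)]
\item $PV\le\gamma V+b$ for some $\gamma\in(0,1)$ and $b\in[0,\infty)$,
\item for some $v>2b/(1-\gamma)$, there are $\delta\in(0,1)$ and a probability measure $\nu$ with $P(x,\cdot)\ge\delta\nu$ whenever $V(x)\le v$.
\end{enumerate}
Then there are $C<\infty$ and $\rho\in(0,1)$ such that $\|P^n(x,\cdot)-\pi\|_{\rm TV}\le CV(x)\rho^n$ for all $x\in\X$ and $n\ge1$.
\end{theorem}

Steps 2, 3, and 5 below replace the trajectory analysis. Step 1 combines the use of \eqref{eq:monotone} in \cite{shukla} with the one-step computation in \cite[Proposition~5.5]{livingstone}, and Step 4 is the standard minorization for Metropolis-Hastings kernels \cite{rtmetropolis}. All five steps are proved in full.

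\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The one-step mean moves inward.}
By \eqref{eq:monotone} and parts (a) and (c) of Assumption~\ref{ass:tails}, there is $c>0$ such that, for large $\|x\|$,
\begin{equation}\label{eq:radial}
\frac{\langle F(x),x\rangle}{\|x\|}\ge c\,\|\nabla f(x)\|\longrightarrow\infty.
\end{equation}
Parts (b) and (d) give $\|F(x)\|^2=O(\|\nabla f(x)\|\|x\|)$, so $\varepsilon_0>0$. The left side of \eqref{eq:radial} is the radial derivative of $U^{\lambda_g}$, and $U\ge U^{\lambda_g}$. Hence $U$ is bounded below and has bounded sublevel sets. Adding a constant to $f$, we may assume that $U\ge0$.

Since $\varepsilon<\varepsilon_0$, there is $\theta>0$ such that, for large $\|x\|$,
\begin{align*}
\|x\|^2-\|m(x)\|^2&=\varepsilon^2\Big(\langle F(x),x\rangle-\frac{\varepsilon^2}{4}\|F(x)\|^2\Big)\\
&\ge\theta\,\langle F(x),x\rangle.
\end{align*}
Together with \eqref{eq:radial}, this yields
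\begin{equation}\label{eq:mean}
\|x\|-\|m(x)\|\ge\frac{\|x\|^2-\|m(x)\|^2}{2\|x\|}\longrightarrow\infty.
\end{equation}
As $m$ is continuous, there is also a constant $C_0$ with $\|m(y)\|\le\|y\|+C_0$ for all $y\in\Real^d$.

\smallskip
\emph{Step 2: A bound for any number of steps.}
Let $W=e^{U/2}\ge1$. Applying $\min\{1,t\}\le\sqrt t$ to \eqref{eq:alpha} gives
\[
\alpha_kW(x_{k\varepsilon})\le W(x)\,e^{(\|p_0\|^2-\|p_{k\varepsilon}\|^2)/4}
\]
whenever $x_{k\varepsilon}\in\X$, and other proposals are rejected. Since $\E\,e^{\|p_0\|^2/4}=2^{d/2}$, for all $k\ge1$ and $x\in\X$ we have
\begin{equation}\label{eq:key}
\frac{P_kW(x)}{W(x)}\le r_k(x)+\E\,e^{(\|p_0\|^2-\|p_{k\varepsilon}\|^2)/4}\le K,
\end{equation}
where $K=1+2^{d/2}$.

\smallskip
\emph{Step 3: For one step, the bound vanishes in the tails.}
Fix $p_0$ and let $\|x\|\to\infty$ in $\X$. By \eqref{eq:onestep} and \eqref{eq:mean},
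\begin{gather*}
\|x\|-\|x_\varepsilon\|\ge\|x\|-\|m(x)\|-\varepsilon\|p_0\|\longrightarrow\infty,\\
\varepsilon\|p_\varepsilon\|=\|m(x_\varepsilon)-x\|\ge\|x\|-\|x_\varepsilon\|-C_0\longrightarrow\infty.
\end{gather*}
The first limit implies $\Pr[x_\varepsilon\notin I(x)]\to0$, so by \eqref{eq:inward},
\[
r_1(x)\le\Pr[x_\varepsilon\notin I(x)]+\Pr[x_\varepsilon\in R(x)\cap I(x)]\longrightarrow0.
\]
The second limit shows that the expectation in \eqref{eq:key} tends to zero for $k=1$, by dominated convergence with dominating function $e^{\|p_0\|^2/4}$. Therefore
\begin{equation}\label{eq:contract}
P_1W(x)/W(x)\longrightarrow0.
\end{equation}

\smallskip
\emph{Step 4: Minorization.}
Let $B\subset\X$ be any bounded Borel set with $\pi(B)>0$. Since $q$ is positive and continuous on $\Real^{2d}$, it is at least some $c_B>0$ on $B\times B$. For $x,y\in B$, by \eqref{eq:mala} and $U\ge0$, an accepted one-step move from $x$ to $y$ has density
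\[
\min\big\{q(x,y),\,e^{U(x)-U(y)}q(y,x)\big\}\ge c_B\,e^{-U(y)}.
\]
Because $P\ge wP_1$, there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:minor}
P(x,\cdot)\ge\delta\nu\quad\text{for all }x\in B,
\end{equation}
where $\nu=\pi(\cdot\mid B)$. Also $\nu(W)<\infty$, since $We^{-U}\le1$ and $B$ is bounded.

\smallskip
\emph{Step 5: Drift.}
By \eqref{eq:contract}, we can fix a set $B$ as in Step 4 with $P_1W\le K^{-1/w}W$ on $\X\setminus B$. (If $\X$ is bounded, take $B=\X$.) Let $s\in(0,1)$. Jensen's inequality gives $P_k(W^s)\le(P_kW)^s$. Using \eqref{eq:key} for $k\ge2$, we obtain on $\X\setminus B$
\begin{equation}\label{eq:outside}
P(W^s)\le\big[wK^{-s/w}+(1-w)K^s\big]\,W^s.
\end{equation}
For $x\in B$, the measure $P(x,\cdot)-\delta\nu$ is nonnegative, has mass $1-\delta$, and integrates $W$ to at most $KW(x)$. Jensen's inequality for this measure, together with $W^s\le W$, gives on $B$
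\begin{equation}\label{eq:inside}
P(W^s)\le\big[(1-\delta)^{1-s}K^s\big]\,W^s+\delta\nu(W).
\end{equation}
At $s=0$, the bracket in \eqref{eq:outside} equals $1$ and has derivative $-w\log K<0$, while the bracket in \eqref{eq:inside} equals $1-\delta$. Both are therefore less than $1$ for some small $s>0$.

For this $s$, the function $V=W^s=e^{sU/2}$ satisfies condition i) of Theorem~\ref{thm:harris}. Every sublevel set of $V$ is bounded by Step 1, so \eqref{eq:minor}, applied to a bounded set containing it, gives condition ii). Theorem~\ref{thm:harris} now yields the stated bound.
\end{proof}

\end{document}
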